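\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\frob}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\twonorm}[1]{\|#1\|_2}
\newcommand{\colnorm}[1]{\|#1\|_{\mathrm{col}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Alternating Minimization\\ on ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jagatap and Hegde that alternating minimization, suitably initialized, converges linearly to the weights of a 1-hidden layer ReLU network with Gaussian inputs. The original analysis imports a Hessian bound for neural networks and a concentration lemma from phase retrieval. We replace the first by a three-point finite difference and the second by one Gaussian integral. For $k$ hidden neurons, input dimension $d$ and condition number $\kappa$, the proof needs $n=O(\kappa^4dk^2)$ samples, with no logarithmic factor and no resampling. We also show that the constants in the theorem must depend on the network, a dependence that the original statement leaves implicit.
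\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation}
Once the activation pattern of each neuron is frozen, a 1-hidden layer ReLU network is linear in its weights. Jagatap and Hegde~\cite{JH} use this to train the network by alternating between reading off the patterns and solving a least-squares problem. Their main result \cite[Theorem 1]{JH} states that with $n>Cdk^2\log k$ Gaussian samples and a good initialization, each iteration shrinks the distance to the true weights by a constant factor, with probability $1-e^{-\gamma n}$.

Two estimates are needed: the least-squares problem must be well conditioned, and the wrongly guessed activations must cause little error. In~\cite{JH}, the first is taken from the Hessian analysis of Zhong et al.~\cite{zhong}, and the second is obtained by modifying a proof of Zhang and Liang~\cite{ZL}. Most of the work thus lies in those two papers. Our aim is to prove both estimates directly.

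\paragraph{Our contributions}
We prove the theorem from two lemmas, each with a proof of about half a page. The only results we quote are the size of an $\epsilon$-net, the norm of a Gaussian matrix, and the Chernoff bound.

The statement needs one clarification. If it is read with an arbitrary teacher network, an arbitrary relative initial error $\delta_1<1$ and absolute constants, it is false (Sections~\ref{sec:init} and~\ref{sec:samples}). The proof in~\cite{JH} does not use that reading. Lemma~2 there requires a weight matrix of full column rank, and its radius and sample size depend on $k$, on the condition number $\kappa$, and on a parameter $\lambda$ that can be as large as $\kappa^{k-1}$. The exponent $\gamma$ in the proof of Corollary~2 there is of order $k^{-2}$.

We prove the theorem with all such dependence explicit, under hypotheses that are weaker up to absolute constants; see Table~\ref{tab:compare}. The parameter $\lambda$ and the logarithmic factors disappear, the contraction factor can be prescribed, and a single event covers all initializations and all iterations. The same argument, with a larger power of $k$, covers any teacher whose weight vectors are pairwise non-parallel.

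\paragraph{Techniques}
For the conditioning, we work only at the true weights. Along a direction orthogonal to all neurons but one, only that neuron can switch. A second difference in this direction therefore cancels the other $k-1$ neurons exactly. This gives a small-ball estimate without computing a population Hessian.

For the wrong activations, we bound the spectral norm of the data matrix restricted to the samples where a neuron's activation is wrong. This set of samples depends on the iterate, so we sum an exponential moment over \emph{all} $2^n$ subsets. The sum factors over the samples, and each factor is close to $1$. No net over the iterates is needed. The resulting bound is used twice: it controls the error, and it transfers the conditioning from the true weights to every nearby iterate.

\begin{table}[t]
\centering
\caption{Requirements of the two analyses for a fixed contraction factor, up to absolute constants. The teacher has singular values $\sigma_1\ge\dots\ge\sigma_k>0$, with $\kappa=\sigma_1/\sigma_k$ and $\lambda=\prod_q(\sigma_q/\sigma_k)$.}\label{tab:compare}
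\medskip
\begin{tabular}{|l|l|l|}
\hline
Analysis & Sample size & Radius around the teacher\\
\hline
\cite{JH}, through its Lemma 2 & $dk^2\,\mathrm{poly}(\log d,\kappa,\lambda)$ & $\sigma_k/(k^2\kappa^4\lambda^2)$ in spectral norm\\
\hline
This paper & $dk^2\kappa^4$ & $\sigma_k/(k^2\kappa^4)$ in each column\\
\hline
\end{tabular}
\end{table}

\paragraph{Comparison with prior work}
The algorithm, and the division of its analysis into conditioning and sign error, are from~\cite{JH}, which builds on alternating minimization for phase retrieval~\cite{NJS}. The Hessian bound of~\cite{zhong} used there is proved for weights independent of the samples, whereas the iterates depend on the samples. Our uniform estimate also closes this gap.

Several related algorithms have been analyzed without resampling. Waldspurger~\cite{wald} treats phase retrieval, and her Lemma~3.3 and \cite[Lemma 3]{ZL} are the closest predecessors of our sign-error bound. The elementary inequality~\eqref{eq:sign} below is standard in that literature. Ghosh et al.~\cite{GPGR} treat max-affine regression, where each affine piece is fitted separately. Zhang et al.~\cite{ZYWG} treat gradient descent for the present model, starting from the Hessian bound of~\cite{zhong}. Recent work~\cite{DDWZ,zheng} learns positive combinations of ReLUs in polynomial time by different algorithms.

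Our conditioning argument combines known ideas. Du et al.~\cite[Theorem 3.1]{DZPS} isolate a single activation hyperplane to show that a ReLU Gram matrix is positive definite, with the roles of data and weights exchanged, and then treat changed activations as a perturbation. Oymak and Soltanolkotabi~\cite{OS} give quantitative bounds for that matrix. Second differences across a single kink are used to extract network weights in~\cite{CJM}. Deducing a least singular value from a small-ball estimate is standard~\cite{LPRT,KM}. Our contribution is the particular short proofs of Lemmas~\ref{lem:cond} and~\ref{lem:sign}.

\paragraph{Paper organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} recalls the algorithm, proves the theorem and discusses its hypotheses. Section~\ref{sec:disc} lists open questions. The two lemmas are proved in Appendix~\ref{sec:lemmas}.

\section{Mathematical model}\label{sec:model}

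\paragraph{Notation}
We write $\twonorm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $V=[v_1\dots v_k]\in\reals^{d\times k}$, let $\colnorm{V}=\max_q\twonorm{v_q}$, so that $\colnorm{V}\le\frob{V}\le\sqrt{k}\,\colnorm{V}$. The distance $\dist(W,W')$ is the minimum of $\frob{W-W'}$ over all orderings of the columns of $W$.

\paragraph{One-hidden layer ReLU network}
The rows $x_1^\top,\dots,x_n^\top$ of $X\in\reals^{n\times d}$ are independent $\mathcal{N}(0,\I)$ vectors. (The variance is $1/n$ in~\cite{JH}; rescaling the inputs does not change the iterates.) A fixed teacher $W^*\in\reals^{d\times k}$, with singular values $\sigma_1\ge\dots\ge\sigma_k$, produces the labels
\[
y=\sum_{q=1}^k\ReLU(Xw_q^*).
\]
Let $P(w)$ be the diagonal matrix with entries $\ind{x_i^\top w\ge0}$. Freezing the activations at $W$ gives the linear map
\[
B_W:\reals^{d\times k}\to\reals^n,\qquad B_WV=\sum_{q=1}^kP(w_q)Xv_q .
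\]
We abbreviate $B^*=B_{W^*}$, so $y=B^*W^*$. Two numbers on opposite sides of zero are at least as far from each other as from zero, so
\begin{equation}\label{eq:sign}
\ind{x^\top w\ge0}\ne\ind{x^\top w^*\ge0}
\quad\Longrightarrow\quad
|x^\top w^*|\le|x^\top(w-w^*)| .
\end{equation}

\section{Algorithm and Analysis}\label{sec:alg}

Algorithm~\ref{algo} is the method of~\cite{JH} in this notation. Every iteration uses the same $n$ samples.

\begin{algorithm}[h]
\caption{Alternating minimization for a 1-hidden layer ReLU network~\cite{JH}}\label{algo}
\begin{algorithmic}[1]
\Require $X$, $y$, $T$, initial weights $W^0$
\For{$t=0,\dots,T-1$}
\State Compute the patterns $P(w^t_1),\dots,P(w^t_k)$, which determine $B_{W^t}$.
\State $W^{t+1}\gets\argmin_V\twonorm{B_{W^t}V-y}^2$.
\EndFor
\State \Return $W^T$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic guarantees}

\begin{thm}\label{thm:main}
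Let $W^*$ have rank $k$, with $\sigma_1/\sigma_k\le\kappa$, and let $0<\rho_0<1$. Put
\[
\mu=\frac{1}{(100\kappa)^2},\qquad
\gamma=\frac{\rho_0^2\mu^2}{512k^2},\qquad
\delta_1=\frac{\gamma}{4\kappa\sqrt{k}} .
\]
If $n\ge4d/\gamma$, then the following holds with probability at least $1-e^{-\gamma n}$. For every $W^0$ with $\dist(W^0,W^*)\le\delta_1\frob{W^*}$, each least-squares step of Algorithm~\ref{algo} has a unique solution, and
\[
\dist(W^{t+1},W^*)\le\rho_0\,\dist(W^t,W^*)\qquad\text{for all }t\ge0 .
\]
More generally, it suffices that $W^0$, after reordering its columns, lies in
\[
\mathcal{R}=\{W:\colnorm{W-W^*}\le\gamma\sigma_k/4\}.
\]
\end{thm}

\begin{proof}
Since $\frob{W^*}\le\sqrt{k}\,\kappa\sigma_k$, the first condition on $W^0$ implies the second. The algorithm commutes with reordering columns, so we may assume $W^0\in\mathcal{R}$. Distinct columns of $W^*$ are at least $\sigma_k$ apart. Hence for $W\in\mathcal{R}$ the teacher column nearest to $w_q$ is $w_q^*$, and $\dist(W,W^*)=\frob{W-W^*}$.

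Write $\Delta_q=(P(w_q)-P(w_q^*))X$. Apply Lemma~\ref{lem:cond}, and apply Lemma~\ref{lem:sign} to each $w_q^*$, noting that $\twonorm{w^*_q}\ge\sigma_k$. This gives
\begin{align}
\twonorm{B^*V}&\ge\mu\sqrt{n}\,\colnorm{V}&&\text{for all }V,\label{eq:a}\\
\twonorm{\Delta_q}&\le\sqrt{128\gamma n}=\frac{\rho_0\mu\sqrt{n}}{2k}&&\text{for all }W\in\mathcal{R}\text{ and all }q.\label{eq:b}
\end{align}
As $k\le d$ and $\gamma n\ge4d$, the failure probability is at most
\[
3e^{-\mu n/2}+k5^de^{-2\gamma n}\le(3+k5^d)e^{-2\gamma n}\le e^{4d-2\gamma n}\le e^{-\gamma n}.
\]

The rest is deterministic. Fix $W\in\mathcal{R}$ and let $H=W-W^*$. Since $B_WV=B^*V+\sum_q\Delta_qv_q$, the bounds \eqref{eq:a} and \eqref{eq:b} give
\begin{equation}\label{eq:lower}
\twonorm{B_WV}\ge\frac{\mu\sqrt{n}}{2}\,\colnorm{V}\qquad\text{for all }V .
\end{equation}
In particular, the next iterate $W^+$ is unique. Let $H^+=W^+-W^*$. Then $B_WH^+$ is the orthogonal projection of $y-B_WW^*=-\sum_q\Delta_qw_q^*$ onto the range of $B_W$. By \eqref{eq:sign} and then \eqref{eq:b},
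\begin{equation}\label{eq:upper}
\twonorm{B_WH^+}\le\sum_{q=1}^k\twonorm{\Delta_qw_q^*}
\le\sum_{q=1}^k\twonorm{\Delta_qh_q}
\le\frac{\rho_0\mu\sqrt{n}}{2k}\,\sqrt{k}\,\frob{H}.
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} yields the middle inequality in
\[
\frob{H^+}\le\sqrt{k}\,\colnorm{H^+}\le\rho_0\frob{H}\le\rho_0\sqrt{k}\,\colnorm{H}.
\]
Thus the Frobenius error contracts by $\rho_0$, and $W^+\in\mathcal{R}$. Induction on $t$ completes the proof.
\end{proof}

\subsection{Techniques for initialization}\label{sec:init}

\subsubsection*{Dense networks}
Theorem~\ref{thm:main} holds for all $W^0\in\mathcal{R}$ at once. An initializer, such as the tensor method of~\cite{zhong} suggested in~\cite{JH}, may therefore use the same samples as the iterations.

The constant $\delta_1$ must shrink with $k$, even when $\kappa=1$. If two columns of $W^t$ have the same activation pattern, the least-squares objective sees only the sum of the two corresponding unknowns. Its minimizers then form an unbounded set, and the one of minimum norm has two equal columns. Now let $W^*$ have orthonormal columns, and form $W^0$ by replacing the first two by their average. Then $\dist(W^0,W^*)=1=k^{-1/2}\frob{W^*}$. Every matrix with two equal columns is at distance at least $1$ from $W^*$. So contraction fails for $\delta_1\ge k^{-1/2}$, whatever the sample size.

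\subsubsection*{Networks with skipped connections}
In the residual model of~\cite{JH}, the effective weights are $\hat W^*=\I_S+W^*$, where $\I_S$ consists of $k$ known columns of the identity. Take $\kappa=2$ in Theorem~\ref{thm:main} and suppose that $\colnorm{W^*}\le\gamma/6$. Then $\twonorm{W^*}\le\sqrt{k}\,\gamma/6\le1/3$, so the singular values of $\hat W^*$ lie in $[2/3,4/3]$. Hence the theorem applies to the teacher $\hat W^*$, with the identity initialization $\hat W^0=\I_S$ proposed in~\cite{JH}.

\subsection{Sample complexity}\label{sec:samples}

The condition $n\ge4d/\gamma$ reads $n\ge C_0\rho_0^{-2}\kappa^4dk^2$, for an absolute constant $C_0$ that we have not optimized. For $k\ge2$ it follows from the condition $n>Cdk^2\log k$ of~\cite{JH}, with $C$ depending only on $\kappa$ and $\rho_0$. For $k=1$ it is the single-neuron bound $n=O(d)$.

Neither $C$ nor $\gamma$ can be independent of the teacher. Let $W^*$ consist of two unit vectors at angle $\theta>0$, and start at $W^0=W^*$. With probability $(1-\theta/\pi)^n$ the two neurons have the same activation pattern. The minimum-norm iterate $W^1$ then has equal columns, so the error increases from zero. For fixed $n$, this probability tends to $1$ as $\theta\to0$.

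\section{Discussion}\label{sec:disc}

The proof uses the data only through \eqref{eq:a} and \eqref{eq:b}, so it applies to any inputs with these two properties. The network has $dk$ parameters, and the extra factor $k$ in the sample size arises because Lemma~\ref{lem:cond} examines one neuron at a time. It would be interesting to find an equally short proof of \eqref{eq:a} with the Frobenius norm on the right, which would remove this factor. We also leave open the largest admissible $\delta_1$, which for fixed $\kappa$ lies between orders $k^{-5/2}$ and $k^{-1/2}$.

\appendix

\section{Key Lemmas}\label{sec:lemmas}

We use three textbook facts. For the first two, see \cite[Lemmas 5.2 and 5.3, Corollary 5.35]{V}; the volume argument for nets given there works in any norm.
\begin{itemize}
\item[(F1)] The unit sphere of any norm on $\reals^m$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^m$ points. If $N$ is a $\frac12$-net of the Euclidean unit sphere, then $\twonorm{M}\le2\max_{v\in N}\twonorm{Mv}$ for every matrix $M$.
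\item[(F2)] If $n\ge d$, then $\twonorm{X}\le3\sqrt{n}$ with probability at least $1-2e^{-n/2}$.
\item[(F3)] (Chernoff bound.) A binomial variable with mean at least $4m$ is less than $m$ with probability at most $e^{-m}$.
\end{itemize}

\begin{lem}[Conditioning at the teacher]\label{lem:cond}
Let $W^*$ and $\mu$ be as in Theorem~\ref{thm:main}, and let $n\ge12dk^2/\mu^2$. With probability at least $1-3e^{-\mu n/2}$,
\[
\twonorm{B^*V}\ge\mu\sqrt{n}\,\colnorm{V}\qquad\text{for all }V\in\reals^{d\times k}.
\]
\end{lem}

\begin{proof}
Put $a=1/(50\kappa)$, so that $a^2=4\mu$. Fix $V$ with $\colnorm{V}=1$, and choose $q$ with $\twonorm{v_q}=1$. The entries of $B^*V$ are $f(x_1),\dots,f(x_n)$, where
\[
f(x)=\sum_{j=1}^k\ind{x^\top w_j^*\ge0}\,x^\top v_j .
\]
Let $A=\{x:|f(x)|\ge a\}$, and let $p=\Pr(x\in A)$ for $x\sim\mathcal{N}(0,\I)$. We first show that $p\ge a^2$.

Let $w=w_q^*/\twonorm{w_q^*}$, and let $u$ be the unit vector along the component of $w_q^*$ orthogonal to all other columns of $W^*$. That component has length at least $\sigma_k$, so $\eta:=u^\top w$ lies in $[1/\kappa,1]$. The terms $j\ne q$ of $f$ are affine on every line parallel to $u$. If $-\eta\le x^\top w<0$, then neuron $q$ is active at $x+u$ and inactive at $x$ and $x-u$. On this slab, therefore,
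\begin{equation}\label{eq:diff}
f(x+u)-2f(x)+f(x-u)=(x+u)^\top v_q .
\end{equation}
The standard normal density is at least $0.24$ on $[-1,0]$ and at most $1/2$ everywhere. So the slab has probability at least $0.24/\kappa=12a$, while $\Pr(|(x+u)^\top v_q|<4a)\le4a$. By \eqref{eq:diff}, with probability at least $8a$, one of the points $x$, $x+u$, $x-u$ lies in $A$. By Cauchy--Schwarz,
\[
\Pr(x\pm u\in A)=\E\Big[\ind{x\in A}\,e^{\pm x^\top u-\twonorm{u}^2/2}\Big]\le\sqrt{ep}.
\]
Hence $8a\le p+2\sqrt{ep}\le5\sqrt{p}$, and $p\ge a^2=4\mu$.

By (F3), except with probability $e^{-\mu n}$, at least $\mu n$ samples lie in $A$, and then
\[
\twonorm{B^*V}\ge a\sqrt{\mu n}=2\mu\sqrt{n}.
\]
Take a union bound over a $\frac{\mu}{3k}$-net of the unit sphere of $\colnorm{\cdot}$. By (F1), the net can be chosen with at most $(1+6k/\mu)^{dk}\le e^{6dk^2/\mu}\le e^{\mu n/2}$ points. On the event in (F2), $\twonorm{B^*U}\le3k\sqrt{n}\,\colnorm{U}$ for all $U$, so passing from the net to the sphere loses at most $\mu\sqrt{n}$. The total failure probability is at most $e^{-\mu n/2}+2e^{-n/2}\le3e^{-\mu n/2}$.
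\end{proof}

\begin{lem}[Wrong activations]\label{lem:sign}
Fix $w^*\ne0$ and $\gamma>0$. With probability at least $1-5^de^{-2\gamma n}$, every $w$ with $\twonorm{w-w^*}\le\gamma\twonorm{w^*}/4$ satisfies
\[
\twonorm{(P(w)-P(w^*))X}^2\le128\gamma n .
\]
\end{lem}

\begin{proof}
By scaling, assume $\twonorm{w^*}=1$. For a unit vector $v$ and $x\sim\mathcal{N}(0,\I)$, a Gaussian integral gives
\[
\E\exp\Big(\frac{(x^\top v)^2}{4}-\frac{(x^\top w^*)^2}{2\gamma^2}\Big)
=\det\Big(\I-\frac{vv^\top}{2}+\frac{w^*w^{*\top}}{\gamma^2}\Big)^{-1/2}
=\Big(\frac12+\frac{1+(v^\top w^*)^2}{2\gamma^2}\Big)^{-1/2}\le2\gamma .
\]
For $S\subseteq\{1,\dots,n\}$, let $X_S$ be $X$ with the rows outside $S$ set to zero. Let $N$ be a $\frac12$-net of the unit sphere with $|N|\le5^d$. Since the rows are independent,
\[
\E\sum_{v\in N}\sum_{S}\exp\Big(\frac{\twonorm{X_Sv}^2}{4}-\frac{\twonorm{X_Sw^*}^2}{2\gamma^2}\Big)
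\le5^d\sum_S(2\gamma)^{|S|}=5^d(1+2\gamma)^n\le5^de^{2\gamma n}.
\]
By Markov's inequality, with probability at least $1-5^de^{-2\gamma n}$ the double sum, and hence each of its terms, is at most $e^{4\gamma n}$. Taking logarithms and using (F1),
\begin{equation}\label{eq:allS}
\frac{\twonorm{X_S}^2}{16}\le\frac{\twonorm{X_Sw^*}^2}{2\gamma^2}+4\gamma n\qquad\text{for all }S.
\end{equation}
Given $w$, let $S$ be the set of samples on which $P(w)$ and $P(w^*)$ differ, so that $\twonorm{(P(w)-P(w^*))X}=\twonorm{X_S}$. By \eqref{eq:sign},
\[
\twonorm{X_Sw^*}\le\twonorm{X_S(w-w^*)}\le\frac{\gamma}{4}\twonorm{X_S}.
\]
The first term on the right of \eqref{eq:allS} is therefore at most $\twonorm{X_S}^2/32$. Subtracting it gives $\twonorm{X_S}^2\le128\gamma n$.
\end{proof}

\paragraph{Note: teachers without full rank.}
This extension is not needed for Theorem~\ref{thm:main}. Suppose only that the columns of $W^*$ are nonzero and that the angle between any two has sine at least $s\in(0,1]$; in particular, $k>d$ is allowed. In the proof of Lemma~\ref{lem:cond}, put $\kappa=6k/s$, $\eta=1/\kappa$ and $u=\eta w$. Identity~\eqref{eq:diff} still holds on the slab, except where $|x^\top w_j^*|\le\eta\twonorm{w_j^*}$ for some $j\ne q$. The pair $(x^\top w,\,x^\top w_j^*/\twonorm{w_j^*})$ has density at most $1/(2\pi s)$, so the exceptional part of the slab has probability at most $k\eta^2/(\pi s)\le3a$. This replaces $8a$ by $5a$, which still gives $p\ge a^2$. Theorem~\ref{thm:main} follows for $W^0\in\mathcal{R}$ with this $\kappa$, with $s\min_q\twonorm{w_q^*}$ in place of $\sigma_k$, and with $n\ge4(d+\log k)/\gamma$.

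\end{document}
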